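# Beyond Ground-Truth Validation: Label-Free Early Stopping for Weak-to-Strong Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide student trained on the predictions of a narrow teacher can be far more accurate than the teacher, provided that training stops at the right time. In existing guarantees this time depends on the target, which the student never observes. We show that it can be found from the teacher's predictions, the teacher's width and unlabeled inputs. For linear random feature networks with power-law or two-level spectra, we give a label-free rule whose loss is at most $1+o(1)$ times that of the best stopping time chosen with the ground truth. This holds for every target, with high probability. A second rule, based on increments of the trajectory, satisfies an oracle inequality for arbitrary features. For ReLU networks it yields weak-to-strong generalization without knowledge of the smoothness, and it matches ground-truth stopping up to logarithms on even polynomial targets.

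## 1. Introduction

Weak-to-strong generalization occurs when a strong model, trained only on labels produced by a weak one, outperforms its supervisor. Burns et al. (2024) introduced it as a model for overseeing systems whose outputs cannot be checked, and observed that the gain often decays as training continues. Medvedev et al. (2025) proved that the phenomenon occurs in random feature networks. There the student's loss can be as small as the square of the teacher's, but a student trained to convergence simply reproduces the teacher. The whole gain rests on the stopping time.

Three kinds of stopping rules are available. The first is validation. Validation on true labels finds the best time, but the absence of such labels is the premise of the problem. Validation on weak labels is feasible, but in the random feature model it prefers to train forever. The second kind consists of prescribed times derived from an error analysis. They require information about the target, and Oliveira and Paquette (2026) found that different targets need different times. The third kind consists of the data-driven rules of nonparametric regression, such as the Lepskii and discrepancy principles. These are calibrated to centered, independent label noise. A teacher's error has unknown size, has nonzero mean, and depends on the target.

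This leaves a basic question open: can a student that never sees a true label stop as well as one that sees all of them? We answer it affirmatively for the linear network model of Medvedev et al. (2025), under spectral conditions that cover power laws and their two-level example. We also give a partial answer for their ReLU model.

Our contributions are as follows. For linear networks, we show that an explicit transform of the teacher behaves, block by block in the spectrum, like the target plus Gaussian noise of observable size. Differences of the true loss along the trajectory can therefore be estimated without labels. The resulting rule has competitive ratio $1+o(1)$ against ground-truth stopping, with no assumption on the target (Theorem 6 and Corollary 7). For arbitrary features, we show that the student's training residual at a computable time measures the teacher's true error, up to a bias term. This calibrates a backward test on the increments of the trajectory (Theorem 4 and Corollary 5). To our knowledge, these are the first adaptive guarantees for label-free stopping in this setting.

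Section 2 defines the rules and discusses earlier work. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2. Gradient flow with label-free stopping rules

### 2.1 The model and the rules

Let $H$ be the $L^2$ space of the input distribution, and let $f\in H$ be a fixed target. The teacher has $M$ independent random features $\phi_1,\dots,\phi_M\in H$ with second moment operator $\Lambda=\mathbb E[\phi\otimes\phi]$. It minimizes the population square loss, so its predictor is $g=Pf$, where $P$ is the orthogonal projection onto the span of the features. Write
$$r=f-g,\qquad L_{\rm TE}=\|r\|^2 .$$
The student is the infinitely wide network with the same feature distribution, trained from zero by gradient flow on the teacher's predictions. After rescaling time, its predictor and its true loss are
$$f_t=(I-e^{-t\Lambda})g,\qquad L(t)=\|f_t-f\|^2,\qquad 0\le t\le\infty .$$
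Ground-truth stopping attains $\inf_tL(t)$ for the realized teacher. A rule is *label-free* if it depends only on $g$, $M$ and $\Lambda$. The operator $\Lambda$ is determined by unlabeled inputs and the student's own features. Its effective dimension is
$$\mathcal N(\lambda)=\operatorname{tr}[\Lambda(\Lambda+\lambda I)^{-1}].$$

We consider the two models of Medvedev et al. (2025).

- **ReLU networks.** Here $\phi_i(x)=\langle w_i,x\rangle_+$, with $w_i$ and $x$ uniform on $\mathbb S^{d-1}$ and $d\ge3$ fixed.
- **Linear networks.** Here $\phi_i(x)=\langle w_i,x\rangle$, with $w_i\sim N(0,I_D)$, $x\sim N(0,\Lambda)$ and a linear target. We take $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$ with $\lambda_1\ge\dots\ge\lambda_D>0$. In the orthonormal basis $x_j/\sqrt{\lambda_j}$, the target is a vector in $\mathbb R^D$. The features are the columns of $\Phi=\Lambda^{1/2}Z$, where $Z\in\mathbb R^{D\times M}$ is standard Gaussian.

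The first rule applies to any features. Its input is a number $\gamma>0$ that bounds the teacher's resolution (Assumption 1) and can be computed from $\mathcal N$ and $M$ for ReLU networks.

**Definition (Backward rule).** Let $T=1/(4\gamma)$, $t_k=4^{-k}T$ and $\hat\sigma=\|g-f_T\|$. Let $\hat k$ be the smallest $k\ge0$ such that
$$\|f_{t_k}-f_{t_{k+1}}\|>2^{1-k}\hat\sigma, \tag{1}$$
and set $\hat t=t_{\hat k}$. If there is no such $k$, set $\hat k=\infty$ and $\hat t=0$.

The second rule is designed for linear networks. Call a partition of $\{1,\dots,D\}$ into blocks $A$ *admissible* if every block satisfies
$$|A|\le M^{1/3},\qquad \max_{j\in A}\lambda_j\le2\lambda_A,\quad\text{where }\lambda_A:=\min_{j\in A}\lambda_j .$$

**Algorithm 1 (Corrected-loss rule).**

*Inputs:* $g,\Lambda,M$, an admissible partition, a set $\mathcal T\subset[0,\infty]$ of $K$ checkpoints, and $\eta,\delta\in(0,1)$. The partition and the checkpoints do not depend on $g$.

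1. Solve $\mathcal N(\kappa)=M$. Put $c_j=\lambda_j/(\lambda_j+\kappa)$ and $\ell=\log(20DK^2/\delta)$.
2. Compute the debiased teacher and its noise level:
$$y=g+\kappa\Lambda^{-1}g,\qquad \nu=\frac{\kappa^2\|\Lambda^{-1/2}g\|^2}{D-M+1}.$$
3. For $t\in\mathcal T$, put $h^t_j=(1-e^{-t\lambda_j})c_j$ and $p^t_j=h^t_j\mathbf 1\{h^t_j\ge\eta\}$. Compute
$$U(t)=\|f_t\|^2-2\sum_jp_j^t\Big(y_j^2-\frac{\nu}{\lambda_j}\Big),$$
$$Y(t)=\ell\nu\sum_A\frac{\max_{j\in A}(h^t_j)^2}{\lambda_A},\qquad \operatorname{pen}(t)=50\eta^{-3}Y(t).$$

*Output:* a minimizer $\tilde t$ of $U(t)+\operatorname{pen}(t)$ over $\mathcal T$.

Three comments are in order.

⋄ **Access to the teacher.** Neither rule inspects the teacher's hidden units. In a linear network, $\Lambda^{-1/2}g$ is the coefficient vector of the teacher's input–output map. Like ground-truth stopping, both rules select a checkpoint from a computed trajectory.

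⋄ **Knowledge of the width.** Some information about the teacher's weakness is indispensable. A linear teacher of width $D$ reproduces every target, so any $g$ is also the output of a perfect teacher for the target $g$. In that case only $t=\infty$ has a finite competitive ratio. A rule that ignores $M$ and is competitive for all widths must therefore return the teacher.

⋄ **Truncation.** Replacing $h^t$ by $p^t$ ensures that $p^t_j\le(h_j^t)^2/\eta$. The fluctuations of $U(t)$ are then controlled by the student's own variance, which can be much smaller than the teacher's.

### 2.2 Related works

• **Ground-truth stopping.** Burns et al. (2024) measured the benefit of stopping on true labels and noted that this is not a legitimate method in their setting. It is our benchmark.

• **Prescribed times.** For ReLU networks and polynomial targets, Medvedev et al. (2025) obtained $L=\tilde O(L_{\rm TE}^{1.49})$ under a Gaussian universality ansatz, at a time that depends on the degree of the target. They proved a quadratic gain for a two-level linear network and showed that a quadratic gain is the largest possible. Oliveira and Paquette (2026) used deterministic equivalents to obtain the quadratic gain for pure harmonic targets, in a target-dependent window of times. Wu et al. (2026) derived improved scaling laws for ridge-regularized students. Our question is whether the tuning can be carried out without the target.

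• **Lepskii and discrepancy principles.** Raskutti et al. (2014), Blanchard et al. (2019) and Celisse and Wahl (2021) gave stopping rules for kernel regression with noisy true labels. Scanning successive increments backward, and analyzing the scan by telescoping, is a technique of Liu et al. (2026) for that setting. We use it in Theorem 4. The calibration by $\hat\sigma$ replaces their hold-out step, which needs true labels.

• **Unbiased risk estimation.** The criterion $U$ is of Mallows–Stein type. Cavalier et al. (2002) analyzed such criteria for inverse problems with exactly Gaussian noise, and Cavalier and Golubev (2006) added a protective penalty. In our problem the noise model must itself be derived.

• **Random projections.** The approximation $\mathbb EP\approx\Lambda(\Lambda+\kappa I)^{-1}$ is known (Dereziński et al., 2020). Gaussian descriptions of high-dimensional estimators appear in Bellec and Zhang (2023) and Han and Xu (2023), and our argument is a block version of the leave-one-out method (El Karoui et al., 2013). We need a separate error bound in each spectral block, because the student's loss may be as small as $L_{\rm TE}^2$.

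## 3. Theoretical behaviors

### 3.1 Bias and variance analysis of the student

The backward rule needs one deterministic property of the teacher.

**Assumption 1 (Resolution).** Every $v$ orthogonal to $\phi_1,\dots,\phi_M$ satisfies $\|\Lambda^{1/2}v\|^2\le\gamma\|v\|^2$.

Lemma A.2 verifies it for ReLU networks. Let $b(t)=\|e^{-t\Lambda}f\|$. This is the error of a student trained on true labels, and it is nonincreasing in $t$.

**Proposition 1.** *Under Assumption 1, for $0\le t'\le t<\infty$,*
$$\|f_t-f\|\le b(t)+\sqrt{\gamma t}\,\|r\|,\qquad \|f_t-f_{t'}\|\le b(t')+\sqrt{\gamma t}\,\|r\|. \tag{2}$$
*Moreover,*
$$\hat\sigma\le\|r\|+b(T),\qquad \|r\|\le2\hat\sigma+2b(T). \tag{3}$$

By (3), the training residual at time $T$ determines the teacher's unobserved error, up to a factor of two and the bias.

An exact leading constant requires a finer description, which we give for linear networks. It rests on the following condition on the spectrum near the teacher's capacity.

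**Assumption 2 (Capacity).** $\mathcal N(M^{-1/15}\kappa)\ge10M$.

Products of vectors are taken coordinatewise, so $g=cy$ and $f_t=h^ty$. Put $\bar f=(1-c)f$. Throughout, $M_0$ is a sufficiently large absolute constant.

**Proposition 2.** *Suppose Assumption 2 holds, $M\ge M_0$ and $\ell\le M^{1/3}$. For every $f$ there is a random vector $\zeta$, each of whose blocks $\zeta_A$ is standard Gaussian, with the following property. With probability at least $1-10De^{-\ell}$,*
$$y=f+\sqrt\nu\,\Lambda^{-1/2}\zeta+e,\qquad \|e_A\|\le M^{-1/4}\|\bar f_A\|+\sqrt{\nu/\lambda_A}\quad\text{for every block }A, \tag{4}$$
*and*
$$\nu\le M^{-1/2}\lambda_1\|\bar f\|^2. \tag{5}$$

Different blocks of $\zeta$ need not be independent, and $\nu$ need not be independent of $\zeta$. Neither property is used below.

### 3.2 Estimating loss increments without labels

In view of (4), define
$$B(t)=\|(1-h^t)f\|^2,\qquad V(t)=\nu\sum_j\frac{(h_j^t)^2}{\lambda_j},\qquad R(t)=B(t)+V(t).$$
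Since $0\le h^t\le c\le1$, we have $B(t)\ge\|\bar f\|^2$. The next proposition shows that increments of the observable $U$ track increments of the true loss.

**Proposition 3.** *Assume the conditions of Proposition 2, and let $M^{-1/8}\le\eta\le1/100$. With probability at least $1-\delta$, inequality (5) holds and all $t,t'\in\mathcal T$ satisfy*
$$\big|[L(t)-L(t')]-[U(t)-U(t')]\big|\le25\eta\,[L(t)+L(t')]+\operatorname{pen}(t)+\operatorname{pen}(t'), \tag{6}$$
$$R(t)\le3L(t)+190\,Y(t). \tag{7}$$

### 3.3 Generalization error bounds for the two rules

**Theorem 4.** *Under Assumption 1, for every target $f$, the backward rule satisfies*
$$\sqrt{L(\hat t)}\le\inf_{0<t\le T}\Big\{5\|e^{-t\Lambda}f\|+18\sqrt{\gamma t\,L_{\rm TE}}\Big\}.$$

**Corollary 5 (ReLU networks).** *Let $\alpha=(d+2)/(d-1)$, and define $\gamma$ by $\mathcal N(\gamma/4)=M/(15\log M)$. Let $f$ be even with $\|f\|=1$. For all large $M$, the following hold with probability at least $1-1/M$, with $C$ independent of $M$.*

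*(a) If $f\in\operatorname{range}(\Lambda^\beta)$ for some $\beta\ge1/2$, then*
$$L(\hat t)\le C\big[(\log M)^\alpha L_{\rm TE}\big]^{4\beta/(2\beta+1)}.$$

*(b) If $f$ is a polynomial, then*
$$L(\hat t)\le C(\log M)^{\alpha+1}L_{\rm TE}^2\le4C(\log M)^{\alpha+1}\inf_{t}L(t).$$

The exponent in (a) exceeds one for every $\beta>1/2$, and the rule does not know $\beta$. No universality ansatz is used.

We turn to the main result.

**Theorem 6.** *Consider a linear network satisfying Assumption 2. Suppose $M\ge M_0$, $\ell\le M^{1/3}$ and $M^{-1/8}\le\eta\le1/100$. For every target $f$, with probability at least $1-\delta$,*
$$L(\tilde t)\le\min_{t\in\mathcal T}\big\{(1+70\eta)L(t)+3\operatorname{pen}(t)\big\}.$$

The penalty is negligible unless the spectrum has isolated eigenvalues far below $\lambda_1$.

**Assumption 3 (Multiplicity).** For some $\tau\in(0,1/4]$, the admissible partition satisfies
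$$\sum_{A:\,|A|<M^\tau}\lambda_1/\lambda_A\le M^{1/2-\tau}.$$

To compete with all real times, put $\iota=\kappa/(M(\lambda_1+\kappa))$. Let $\mathcal T$ consist of $0$ and all $t\in[0,\infty]$ at which $\sum_je^{-t\lambda_j}$ is an integer multiple of $\iota$. Then $K\le D/\iota+2$. With $\delta=1/M$, we have $\ell=O(\log M)$ whenever $D$ and $\lambda_1/\kappa$ are polynomial in $M$.

**Corollary 7 (Matching ground-truth stopping).** *Suppose Assumptions 2 and 3 hold. Run Algorithm 1 with these checkpoints, $\delta=1/M$ and $\eta=M^{-\tau/4}$. Suppose $\ell\le M^{\tau/4}$ and $M$ exceeds a constant depending only on $\tau$. Then for every target $f$, with probability at least $1-1/M$,*
$$L(\tilde t)\le\big(1+C\ell M^{-\tau/4}\big)\inf_{0\le t\le\infty}L(t),$$
*where $C$ is an absolute constant.*

*For $D\ge100M$ and large $M$, both assumptions hold, with a suitable partition, in the following cases:*

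*(i) $\lambda_j=j^{-\alpha}$ for a fixed $\alpha>1$, with $\tau=1/(5\alpha+5)$;*

*(ii) $\lambda_1=\dots=\lambda_k=1$ and $\lambda_{k+1}=\dots=\lambda_D=\psi<1$ for some $1\le k\le M/2$, with $\tau=1/4$.*

Case (ii) contains the example for which Medvedev et al. (2025) proved a quadratic gain. The infimum in Corollary 7 is taken after the teacher has been drawn, so the rule also matches any time prescribed from knowledge of the target. Table 1 summarizes the comparison.

**Table 1.** Stopping rules in the random feature model.

| Rule | Information on the target | Guarantee |
|---|---|---|
| Ground-truth stopping | complete | $\inf_tL(t)$ |
| Weak-label validation | none | $L_{\rm TE}$ |
| Prescribed time | its spectral structure | up to quadratic gain on specific targets |
| Backward rule | none | Theorem 4, for any features with resolution $\gamma$ |
| Corrected-loss rule | none | $(1+o(1))\inf_tL(t)$, in the setting of Corollary 7 |

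## 4. Further discussion

For linear networks with regular spectra, true labels have asymptotically no value for choosing the stopping time. The proof of Theorem 6 uses only $0\le h^t\le c$. It therefore applies equally to a finite family of ridge parameters, or of gradient descent iterates with step size at most $1/\lambda_1$.

The ReLU result is weaker. We match ground-truth stopping only on even polynomial targets and only up to logarithms, and we do not claim that the exponent in Corollary 5(a) is optimal. An analogue of Proposition 2 for ReLU features remains open.

We have also kept the idealizations of Medvedev et al. (2025): population training and an infinitely wide student. The numerical constants have not been optimized, and Theorem 6 and Corollary 7 should be read as large-width statements.

## Appendix A: Concentration and approximation tools

We use five standard facts. In them, $z$ is a standard Gaussian vector and $s>0$.

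**(F1)** If $F$ is $l$-Lipschitz, then $\operatorname{Var}F(z)\le l^2$. Each of the events $\pm(F(z)-\mathbb EF(z))>l\sqrt{2s}$ has probability at most $e^{-s}$.

**(F2)** (Laurent and Massart, 2000.) For a positive semidefinite $n\times n$ matrix $S$, with probability at least $1-2e^{-s}$,
$$|z^\top Sz-\operatorname{tr}S|\le2\|S\|(\sqrt{ns}+s).$$

**(F3)** (Gordon, 1985.) If $0\preceq W\preceq I$ and $Z$ is standard Gaussian with $M$ columns, then
$$\mathbb E\min_{\|v\|=1}\|W^{1/2}Zv\|\ge\mathbb E\|W^{1/2}z\|-\sqrt M.$$

**(F4)** (Pinelis, 1994.) For fixed vectors $v_j$ and independent uniform signs, $\|\sum_j\pm v_j\|^2\le2s\sum_j\|v_j\|^2$ with probability at least $1-2e^{-s}$.

**(F5)** (Muirhead, 1982.) For standard Gaussian $Z\in\mathbb R^{D\times M}$ with $D\ge M$, the matrices $S=Z^\top Z$ and $ZS^{-1/2}$ are independent. For fixed $v\ne0$, the ratio $\|v\|^2/(v^\top S^{-1}v)$ has law $\chi^2_{D-M+1}$.

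For linear networks, let $z_j^\top$ be the rows of $Z$, and let $Z_A$ be the submatrix with rows in $A$. Define
$$G=\Phi^\top\Phi,\qquad G_A=\sum_{j\notin A}\lambda_jz_jz_j^\top,\qquad W_A=Z_AG_A^{-1}Z_A^\top,\qquad q_j=W_{\{j\}},$$
and put $\Gamma=M^{1/15}$. In the linear model, $C$ denotes an absolute constant that may change between lines.

**Lemma A.1.** *Under the conditions of Proposition 2, with probability at least $1-6De^{-\ell}$, every block and every singleton $A$ satisfies*
$$\|G_A^{-1}\|\le\frac{\Gamma}{\kappa M},\qquad \|\kappa W_A-I\|\le CM^{-4/15}.$$

*Proof.* There are at most $2D$ such sets. Fix one of them, and let $w_j=\lambda_j/(\lambda_j+\kappa/\Gamma)$. Then
$$G_A\succeq\frac\kappa\Gamma\sum_{j\notin A}w_jz_jz_j^\top,\qquad \sum_{j\notin A}w_j\ge10M-M^{1/3}\ge9M+1.$$
Consider the matrix with rows $\sqrt{w_j}z_j^\top$, $j\notin A$. By (F3) and the variance bound in (F1), its least singular value has mean at least $3\sqrt M-\sqrt M$. This singular value is 1-Lipschitz in $Z$, so it is at least $\sqrt M$ except with probability $e^{-M/2}\le e^{-\ell}$. This proves the first bound.

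Now condition on the rows outside $A$, and suppose the first bound holds. For a unit vector $u$, the vector $Z_A^\top u$ is standard Gaussian. Apply (F2) with $s=\ell+|A|\log9\le4M^{1/3}$ on a $1/4$-net of the unit sphere of $\mathbb R^{A}$. Except with probability $2e^{-\ell}$,
$$\|W_A-\operatorname{tr}(G_A^{-1})I\|\le C\Gamma M^{-1/3}/\kappa .$$

Intersect these events over all $A$, and let $m=\operatorname{tr}G^{-1}$. The matrix $G_A^{-1}-G^{-1}$ is positive semidefinite, with rank at most $|A|$ and norm at most $\|G_A^{-1}\|$. Its trace is therefore at most $\Gamma M^{-2/3}/\kappa$. Hence $\|\kappa W_A-\kappa mI\|\le\theta$ for all $A$, where $\theta=CM^{-4/15}$.

By the Sherman–Morrison formula,
$$\sum_j\frac{\lambda_jq_j}{1+\lambda_jq_j}=\operatorname{tr}P=M=\sum_j\frac{\lambda_j/\kappa}{1+\lambda_j/\kappa}.$$
So the numbers $\kappa q_j$ are neither all above one nor all below one. They all lie within $\theta$ of $\kappa m$, which forces $|\kappa m-1|\le\theta$. The second bound follows. ∎

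For ReLU networks, let $(Jv)(w)=\int\langle w,x\rangle_+v(x)\,dx$, with respect to the uniform probability measure. Then $J$ is self-adjoint and $\Lambda=J^2$. On spherical harmonics of degree $k$, it acts as a scalar $\mu_k$. We have $|\mu_k|\asymp(1+k)^{-(d+2)/2}$ for even $k$, and $\mu_k=0$ for odd $k\ge3$ (Bach, 2017b, Appendix D). Degree $k$ has multiplicity of order $(1+k)^{d-2}$. Thus $\mathcal N(\lambda)\asymp\lambda^{-1/\alpha}$ as $\lambda\to0$, with $\alpha=(d+2)/(d-1)$.

**Lemma A.2.** *Consider ReLU networks with $M$ large.*

*(i) The number $\gamma$ of Corollary 5 satisfies $\gamma\asymp(\log M/M)^\alpha$, and Assumption 1 holds with probability at least $1-1/M$.*

*(ii) Let $f=Jp$ for a nonzero even $p\in L^2$. Then $L_{\rm TE}\ge c_0M^{-\alpha}$ for every choice of $w_1,\dots,w_M$, where $c_0>0$ depends only on $d$ and $f$.*

*Proof.* (i) The order of $\gamma$ follows from that of $\mathcal N$. Let $n_\lambda=\sup_\phi\|(\Lambda+\lambda I)^{-1/2}\phi\|^2$. Proposition 1 of Bach (2017a) implies that $\|(I-P)\Lambda^{1/2}\|^2\le4\lambda$ with probability at least $1-\delta$, provided that $M\ge5n_\lambda\log(16n_\lambda/\delta)$. Rotation invariance gives $n_\lambda=\mathcal N(\lambda)$. The condition therefore holds for $\lambda=\gamma/4$ and $\delta=1/M$. Taking adjoints gives Assumption 1.

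(ii) We use the fooling-function argument of cubature theory (Hesse and Sloan, 2005). A related saturation bound appears in Mao and Xu (2025).

Take a Lebesgue point $w_0$ of $p$ with $p(w_0)\ne0$, and a small cap $\Omega$ around it that is disjoint from $-\Omega$. The cap contains $2M$ disjoint caps of a common radius $\varrho$, with $M\varrho^{d-1}\asymp|\Omega|$. At least $M$ of them contain none of the points $\pm w_i$. Let $\chi_0$ be the sum of rescaled smooth nonnegative bumps of height one on $M$ such caps. Then $\int\chi_0\ge c_d|\Omega|$, where $c_d>0$ depends only on $d$.

Choose $\Omega$, independently of $M$, so small that $\int_\Omega|p-p(w_0)|\le c_d|p(w_0)||\Omega|/2$. The even function $\chi(w)=\chi_0(w)+\chi_0(-w)$ then vanishes at every $w_i$ and satisfies
$$|\langle p,\chi\rangle|\ge c_d|p(w_0)||\Omega|.$$
The bumps have disjoint supports, so $\|(I-\Delta)^n\chi\|\le C_n\varrho^{-2n}$ for every integer $n\ge0$, where $\Delta$ is the spherical Laplacian. By interpolation, the even solution $v$ of $Jv=\chi$ has $\|v\|\le C\varrho^{-(d+2)/2}$.

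Finally, $\langle\phi_i,v\rangle=\chi(w_i)=0$ for all $i$. Therefore
$$\|r\|\|v\|\ge|\langle r,v\rangle|=|\langle f,v\rangle|=|\langle p,\chi\rangle|,$$
and $L_{\rm TE}\gtrsim\varrho^{d+2}\asymp M^{-\alpha}$. ∎

## Appendix B: Proofs of the propositions

**Proof of Proposition 1.** The residual $r$ is orthogonal to the features, and $1-e^{-u}\le\sqrt u$. Hence
$$\|(I-e^{-t\Lambda})r\|\le\sqrt t\,\|\Lambda^{1/2}r\|\le\sqrt{\gamma t}\,\|r\|. \tag{B1}$$
We have
$$f-f_t=e^{-t\Lambda}f+(I-e^{-t\Lambda})r,\qquad f_t-f_{t'}=(e^{-t'\Lambda}-e^{-t\Lambda})(f-r).$$
Since $0\le e^{-t'\lambda}-e^{-t\lambda}\le\min\{e^{-t'\lambda},1-e^{-t\lambda}\}$, these identities give (2).

Next, $g-f_T=e^{-T\Lambda}f-e^{-T\Lambda}r$. This gives the first bound in (3), and also $\|e^{-T\Lambda}r\|\le\hat\sigma+b(T)$. By (B1) with $\gamma T=1/4$, we have $\|r\|\le\|e^{-T\Lambda}r\|+\|r\|/2$. The second bound follows. ∎

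**Proof of Proposition 2.** The case $f=0$ is trivial. Otherwise $g\ne0$ almost surely. Write $g=\Phi a$ with $a=G^{-1}\Phi^\top f$.

*Step 1: the noise level.* Let $S=Z^\top Z$ and $O=ZS^{-1/2}$. The vector $\Lambda^{-1/2}g=Za$ depends on $Z$ only through the range of $Z$, so it is a function of $O$. Put $v=O^\top\Lambda^{-1/2}g$. Then $v$ is independent of $S$, $\|v\|=\|\Lambda^{-1/2}g\|$ and $a=S^{-1/2}v$. By (F5),
$$\|\Lambda^{-1/2}g\|^2/\|a\|^2\sim\chi^2_{D-M+1}.$$
Assumption 2 implies $D\ge10M$. By (F2), except with probability $2e^{-\ell}$,
$$\big|\kappa\|a\|-\sqrt\nu\big|\le M^{-1/3}\sqrt\nu. \tag{B2}$$

*Step 2: leaving out a block.* Let $a^A=G_A^{-1}\sum_{j\notin A}\sqrt{\lambda_j}f_jz_j$, which is independent of $Z_A$. Define $\zeta_A=Z_Aa^A/\|a^A\|$, using a fixed unit vector in place of $a^A/\|a^A\|$ if $a^A=0$. Then $\zeta_A$ is standard Gaussian. By (F1), except with probability $De^{-\ell}$, all blocks satisfy $\|\zeta_A\|\le3M^{1/6}$. We work on this event, on (B2), and on the event of Lemma A.1.

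Split the normal equations $\Phi^\top r=0$ over $A$ and its complement. This gives
$$a=a^A+G_A^{-1}Z_A^\top\Lambda_A^{1/2}r_A. \tag{B3}$$
Lemma A.1 gives $\|G_A^{-1}Z_A^\top\|^2\le\|G_A^{-1}\|\|W_A\|\le2\Gamma/(\kappa^2M)$. Consequently,
$$\kappa\|a-a^A\|\le2\sqrt{\Gamma\lambda_A/M}\,\|r_A\|. \tag{B4}$$

Multiply (B3) by $\kappa\Lambda_A^{-1/2}Z_A$, and use $y-f=\kappa\Lambda^{-1}g-r$. We obtain the identity in (4), with
$$e_A=(\kappa\|a^A\|-\sqrt\nu)\Lambda_A^{-1/2}\zeta_A+\Lambda_A^{-1/2}(\kappa W_A-I)\Lambda_A^{1/2}r_A .$$
Put $\omega_A=\sqrt{\nu/\lambda_A}$. Eigenvalues within a block differ by a factor of at most two. Thus (B2), (B4) and Lemma A.1 yield
$$\|e_A\|\le CM^{-4/15}\|r_A\|+CM^{-1/6}\omega_A .$$
Also $r=\bar f-c(y-f)$, so $\|r_A\|\le\|\bar f_A\|+3M^{1/6}\omega_A+\|e_A\|$. Substituting and rearranging,
$$\|e_A\|\le CM^{-4/15}\|\bar f_A\|+CM^{-1/10}\omega_A .$$
This proves (4) for $M\ge M_0$.

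*Step 3: the size of $\nu$.* We have $a=\sum_jf_j\sqrt{\lambda_j}G^{-1}z_j$. Flipping the signs of the rows preserves both $G$ and the law of $Z$. By (F4), except with probability $2e^{-\ell}$,
$$\|a\|^2\le2\ell\sum_jf_j^2\lambda_j\|G^{-1}z_j\|^2.$$
Lemma A.1 gives $1/2\le\kappa q_j\le2$. By the Sherman–Morrison formula,
$$\|G^{-1}z_j\|^2\le\frac{\|G_{\{j\}}^{-1}\|\,q_j}{(1+\lambda_jq_j)^2}\le\frac{8\Gamma(1-c_j)^2}{\kappa^2M}.$$
Hence
$$\kappa^2\|a\|^2\le16\ell\Gamma M^{-1}\lambda_1\|\bar f\|^2\le16M^{-3/5}\lambda_1\|\bar f\|^2,$$
and (B2) gives (5). The total failure probability is at most $(7D+4)e^{-\ell}\le10De^{-\ell}$. ∎

**Proof of Proposition 3.** Let $\varepsilon=y-f$ and $h_A^t=\max_{j\in A}h_j^t$. Define
$$\rho_A=3\sqrt\ell\,\omega_A+M^{-1/4}\|\bar f_A\|,\qquad Q(t)=\sum_A(h^t_A)^2\rho_A^2 .$$
We omit $t$ when only one checkpoint is involved. Since $\|\bar f\|^2\le B$,
$$Q\le18Y+2M^{-1/2}B. \tag{B5}$$

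*Step 1: concentration.* Let $v$ range over the deterministic vectors
$$h^t(1-h^t)f,\qquad (h^t-p^t)f,\qquad (p^t-p^{t'})f,$$
and let $\pi$ range over $(h^t)^2$ and $p^t$. There are at most $5K^2$ choices in total. For each block, apply (F1) with $s=\ell$ to
$$\langle v_A,\Lambda_A^{-1/2}\zeta_A\rangle\qquad\text{and}\qquad\|\pi_A^{1/2}\Lambda_A^{-1/2}\zeta_A\|.$$
For the second quantity, the mean differs from the root mean square by at most the Lipschitz constant. These bounds and Proposition 2 hold together with probability at least $1-20DK^2e^{-\ell}=1-\delta$.

Multiply the bounds by $\sqrt\nu$, add the error (4), and use $\sqrt{2\ell}+2\le3\sqrt\ell$. Summing over blocks, with the triangle inequality in $\ell^2$ for the norms, gives
$$|\langle v,\varepsilon\rangle|\le\sum_A\|v_A\|\rho_A, \tag{B6}$$
$$\Big|\|\pi^{1/2}\varepsilon\|-\Big(\nu\sum_j\frac{\pi_j}{\lambda_j}\Big)^{1/2}\Big|\le\Big(\sum_A\rho_A^2\max_{j\in A}\pi_j\Big)^{1/2}. \tag{B7}$$
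The rest of the proof is deterministic.

*Step 2: the loss.* We have $L=B-2\langle h(1-h)f,\varepsilon\rangle+\|h\varepsilon\|^2$. By (B6), (B7) and the Cauchy–Schwarz inequality,
$$|L-R|\le2\sqrt{BQ}+2\sqrt{VQ}+Q\le R/2+5Q.$$
Combining this with (B5) and $B\le R$, we get for $M\ge M_0$
$$R\le2L+10Q,\qquad Q\le19Y+5M^{-1/2}L. \tag{B8}$$
These inequalities imply (7).

*Step 3: the criterion.* Expanding $y=f+\varepsilon$ gives
$$L-U=\|f\|^2+2\langle pf,\varepsilon\rangle+E,$$
where
$$E=2\sum_jp_j\Big(\varepsilon_j^2-\frac\nu{\lambda_j}\Big)-2\sum_j(h_j-p_j)f_j^2-2\langle(h-p)f,\varepsilon\rangle .$$
Since $p\le h^2/\eta$, (B7) bounds the first term of $E$ in absolute value by $(4\sqrt{VQ}+2Q)/\eta$. Wherever $h_j\ne p_j$, we have $h_j<\eta$, and so $|f_j|\le1.02(1-h_j)|f_j|$. The other two terms are therefore bounded by $2.1\eta B$ and, using (B6), by $2.1\sqrt{BQ}$. With $\sqrt{RQ}/\eta\le(\eta R+\eta^{-3}Q)/2$ and $\eta\le1/100$, we obtain
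$$|E|\le4.2\eta R+2.1\eta^{-3}Q .$$

For $p,p'\in[0,1]$, we have $|p-p'|\le\max(p,p')\,(1-\min(p,p'))$. Also $1-p_j^t\le1.02(1-h^t_j)$ for every $j$. Thus (B6) gives
$$2|\langle(p^t-p^{t'})f,\varepsilon\rangle|\le2.04\sqrt{[B(t)+B(t')][Q(t)+Q(t')]}.$$
The right side is at most $1.02\eta[B(t)+B(t')]+1.02\eta^{-1}[Q(t)+Q(t')]$.

It follows that the left side of (6) is at most the sum, over the two checkpoints, of $6\eta R+2.2\eta^{-3}Q$. By (B8) and $M^{-1/2}\le\eta^4$,
$$6\eta R+2.2\eta^{-3}Q\le12\eta L+2.3\eta^{-3}Q\le25\eta L+50\eta^{-3}Y.$$
This proves (6). ∎

## Appendix C: Proofs of the theorems and corollaries

**Proof of Theorem 4.** Note that $\sqrt{\gamma t_k}=2^{-k-1}$. Fix $t\in(0,T]$, and choose $m\ge0$ with $t_{m+1}<t\le t_m$. There are two cases.

*Case 1: $\hat k<m$.* Write $k=\hat k$. By (1), (2) and (3),
$$2^{1-k}\hat\sigma<b(t_{k+1})+2^{-k}\big(\hat\sigma+b(T)\big)\le2b(t_{k+1})+2^{-k}\hat\sigma .$$
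So $2^{-k}\hat\sigma<2b(t_{k+1})$. Apply (2) and (3) again. Since $t\le t_{k+1}$,
$$\|f_{\hat t}-f\|\le b(t_k)+2^{-k}\big(\hat\sigma+b(T)\big)\le4b(t_{k+1})\le4b(t).$$

*Case 2: $\hat k\ge m$.* Inequality (1) fails for $m\le k<\hat k$. Telescoping and (3) give
$$\|f_{t_m}-f_{\hat t}\|\le2^{2-m}\hat\sigma\le2^{2-m}\|r\|+4b(T).$$
This includes $\hat k=\infty$, because $f_{t_k}\to0$. Adding the bound (2) at time $t_m$, we obtain
$$\|f_{\hat t}-f\|\le5b(t)+\tfrac92\,2^{-m}\|r\|.$$
Since $2^{-m}<4\sqrt{\gamma t}$, the theorem follows. ∎

**Proof of Corollary 5.** Work on the event of Lemma A.2(i). In both parts, $f=Jp$ for a nonzero even $p\in L^2$. Then
$$\|r\|^2=\langle r,f\rangle=\langle Jr,p\rangle\le\sqrt\gamma\,\|r\|\|p\|.$$
Together with Lemma A.2, this gives
$$c_0M^{-\alpha}\le L_{\rm TE}\le C\gamma,\qquad \gamma\le C(\log M)^\alpha L_{\rm TE}.$$

For (a), we have $b(t)\le Ct^{-\beta}$. Apply Theorem 4 at $t=\gamma^{-2/(2\beta+1)}/4\le T$. This gives $L(\hat t)\le C\gamma^{4\beta/(2\beta+1)}$, and (a) follows.

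For (b), let $\lambda_*>0$ be the smallest eigenvalue of $\Lambda$ that occurs in the expansion of $f$. Take $t=\alpha\lambda_*^{-1}\log M$, which is at most $T$ for large $M$. Then $b(t)\le M^{-\alpha}\le CL_{\rm TE}$, and Theorem 4 gives the first inequality.

The second inequality is the quadratic barrier of Medvedev et al. (2025). Indeed, $\|f_t\|\le\|g\|=\sqrt{1-L_{\rm TE}}$, so every $t$ satisfies
$$\sqrt{L(t)}\ge1-\sqrt{1-L_{\rm TE}}\ge L_{\rm TE}/2. \qquad ∎$$

**Proof of Theorem 6.** Work on the event of Proposition 3, and fix $t\in\mathcal T$. The definition of $\tilde t$ gives $U(\tilde t)-U(t)\le\operatorname{pen}(t)-\operatorname{pen}(\tilde t)$. By (6),
$$(1-25\eta)L(\tilde t)\le(1+25\eta)L(t)+2\operatorname{pen}(t).$$
Dividing by $1-25\eta\ge3/4$ proves the theorem. ∎

**Proof of Corollary 7.** Work on the event of Proposition 3.

*The penalty.* Both $1-e^{-t\lambda}$ and $\lambda/(\lambda+\kappa)$ are nondecreasing in $\lambda$, and each at most doubles when $\lambda$ doubles. Hence $h_A^t\le4h_j^t$ for $j\in A$, and
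$$\frac{(h_A^t)^2}{\lambda_A}\le\frac{32}{|A|}\sum_{j\in A}\frac{(h_j^t)^2}{\lambda_j}.$$
Blocks with $|A|\ge M^\tau$ therefore contribute at most $32\ell M^{-\tau}V$ to $Y$. By (5) and Assumption 3, the remaining blocks contribute at most $\ell M^{-\tau}\|\bar f\|^2\le\ell M^{-\tau}B$. Thus $Y\le32\ell M^{-\tau}R$.

For large $M$, (7) now gives $R\le4L$, and so $\operatorname{pen}\le6400\,\ell M^{-\tau/4}L$. Theorem 6 yields the claimed bound with $\min_{t\in\mathcal T}L(t)$ in place of the infimum.

*Passing to all times.* For each $t$ there is $t'\in\mathcal T$ with $|\sum_j(e^{-t\lambda_j}-e^{-t'\lambda_j})|\le\iota$. All terms of this sum have the same sign, so $\|f_t-f_{t'}\|\le\iota\|f\|$. On the other hand,
$$4L(t')\ge R(t')\ge\|\bar f\|^2\ge M^2\iota^2\|f\|^2.$$
Therefore $\sqrt{L(t)}\ge(1-2/M)\sqrt{L(t')}$, and this factor is absorbed into $C$.

*Case (i).* We have
$$\tfrac12\min\{D,\lfloor\lambda^{-1/\alpha}\rfloor\}\le\mathcal N(\lambda)\le C_\alpha\lambda^{-1/\alpha}.$$
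Thus $\kappa\asymp M^{-\alpha}$, and Assumption 2 holds for large $M$.

Let $j_0=\lfloor M^{1/(4\alpha+4)}\rfloor$ and $n=\lceil M^\tau\rceil$. Make each index $j\le j_0$ a singleton, and cut the remaining indices into consecutive blocks of size between $n$ and $2n$. Since $n/j_0\to0$, this partition is admissible for large $M$. The sum in Assumption 3 is at most $j_0^{\alpha+1}\le M^{1/4}\le M^{1/2-\tau}$.

*Case (ii).* The equation $\mathcal N(\kappa)=M$ gives
$$M/2\le\frac{(D-k)\psi}{\psi+\kappa}\le M.$$
In particular, $\kappa\ge98\psi$. For large $M$,
$$\mathcal N(M^{-1/15}\kappa)\ge\frac M2\cdot\frac{\psi+\kappa}{\psi+M^{-1/15}\kappa}\ge\frac M4\min\{98,M^{1/15}\}\ge10M.$$

Let $n=\lceil M^{1/4}\rceil$. Cut each of the two levels into blocks of size between $n$ and $2n$, except that the top level is kept as one block if $k<n$. This partition is admissible for large $M$, and the sum in Assumption 3 is at most one. ∎
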